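# All Equilibrium Outcomes of n-Player Kuhn Poker

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Kuhn poker, with $n$ players and $n+1$ cards, was proposed as a testbed for sequence-form replicator dynamics and is now a common multiagent benchmark. Exact equilibria have been available only for two and three players. We determine every Nash equilibrium outcome for every $n\ge3$. Only the last two players ever open the betting, and only the player seated just before the opener ever calls without the highest card. The equilibrium payoffs form an explicit line segment, along which the second-to-last player always loses exactly $1/(n(n+1)^2)$. As an application, we prove that the current strategies of discrete-time sequence-form replicator dynamics fail to converge in these games from almost every start.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

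**General Terms:** Economics, Theory

**Keywords:** Kuhn poker; multiplayer; Nash equilibrium; replicator dynamics; sequence form

## 1. INTRODUCTION

Small poker games are useful in multiagent learning because a learned strategy can be compared with an exact solution. Kuhn solved the two-player game that carries his name [8]. A three-player version was studied numerically by Abou Risk and Szafron [1]. Szafron, Gibson, and Sturtevant then derived a family of its equilibria, within which the second player can move utility from one opponent to the other [13].

Lanctot defined the $n$-player game KP($n$) in order to evaluate sequence-form replicator dynamics (SFRD) [6, 9]. With three and four players, the average strategies appeared to approach equilibrium while the current strategies behaved erratically. For four players there was no exact solution to compare against. The three- and four-player games remain in use as benchmarks [11].

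Later exact work has stayed with three players. Billingham solved a simplified game in which the lowest card cannot be bet, and found that its equilibria are not asymptotically stable in a differential-equation model of play [2]. He also traced equilibria numerically for larger decks and pots, finding as many as twenty-four at once [3]. Ganzfried computed individual equilibria of KP(3) by quadratic programming [4, 5]. He observed equilibria outside the family of [13] and left open whether such equilibria can differ on the path of play [4]. We know of no completeness proof for KP(3), and no exact equilibrium of KP($n$) for any $n\ge4$.

In this paper, we ask how many players take an active part in equilibrium as the table grows. The answer is that at most three ever bet without the highest card, and they occupy the last three seats. We describe all equilibrium outcomes (Theorem 1) and all equilibrium payoffs (Theorem 2). For $n=3$, the existence of these equilibria and the utility transfer are due to [13], and the new statement is that there are no other outcomes. For $n\ge4$, both directions are new. Finally, we use the classification to prove that the current strategies of SFRD almost never converge (Theorem 3).

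## 2. GAME THEORY BACKGROUND

### 2.1 Generalized Kuhn Poker

Fix $n\ge3$. The deck is $\{1,\dots,n+1\}$. Card $n+1$ is the **ace**, card $n$ is the **king**, and cards $1,\dots,n-1$ are **low**. Every card except the ace is **plain**.

Each player antes one chip and receives one private card. Players $1,\dots,n$ in turn either **check** or **open** by betting one chip. Once $j$ opens, the **responders** $j+1,\dots,n,1,\dots,j-1$, in that order, each **call** for one chip or **fold**. The last responder is the **closer**. The highest card that has not been folded takes the pot. A call with a plain card is a **light call**.

We treat the ante as sunk, and call the payoff plus one the **value**. A fold has value $0$ and a losing bet has value $-1$. The winner's value is $n$ plus the number of opponents who bet. A low card never wins when everybody checks.

Players use behavioral strategies. An **outcome** is a distribution over terminal histories, and an information set is **on path** if it is reached with positive probability. In a Nash equilibrium, every action used at an on-path information set is optimal there. Hence, on path, *the ace never folds, and every bet has nonnegative value and so a positive chance of winning*.

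Player $j$ opens the ace with probability $a_j$ and the plain card $c$ with probability $b_j(c)$. Define
$$B_j=\sum_{c=1}^n b_j(c),\qquad \rho=\frac{n-1}{n+1}.$$
We often use $1-\rho=2/(n+1)$ and $n-1-\rho=n\rho$.

### 2.2 Dealing the Ace Last

A uniform deal can be generated in two steps. First give each player $j$ the card $\pi_j$, where $\pi$ is a uniform permutation of the plain cards. Then choose $m$ uniformly from $\{0,\dots,n\}$ and replace player $m$'s card by the ace. If $m=0$, nothing is replaced and the deal is **aceless**.

Draw in advance an independent decision for every information set. The symbol $\Pr$ refers to these decisions and the cards $\pi$. Let $O_j$ be the event that $j$ has drawn "open" for $\pi_j$, whether or not the turn reaches $j$. Then $\Pr(O_j)=B_j/n$. Let $N_j$ be the event that none of $O_1,\dots,O_{j-1}$ occurs, and put
$$D_j(c)=\Pr(N_j\text{ occurs and an opening by }j\text{ would be called}\mid\pi_j=c).$$

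For the holder of a plain card, the **weighted value** of an action is its value, weighted by the probability that the opponents reach the information set, and summed over the $n$ possible locations of the ace. This is the counterfactual value multiplied by $n(n+1)$. For the holder of the ace, the **gain** of an action is the expected number of chips bet by opponents, weighted by the probability that they reach the information set.

We use two observations repeatedly.

**Swapping.** Given $\pi_j=c$, exchanging the cards of seat $j$ and a uniformly random seat (possibly $j$) makes $\pi$ uniform. Suppose an event $E$ says that at least one player from a given set, not containing $j$, has drawn a specified decision for their card. A fixed witness is untouched with probability $(n-1)/n$, so
$$\Pr(E)\ge\tfrac{n-1}{n}\Pr(E\mid\pi_j=c).\tag{1}$$
If the card of one more seat is held fixed, $n-1$ replaces $n$. "Somebody calls" is such an event: it says that some responder has drawn "call" for the case where all earlier responders fold.

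**Upgrading.** Responders to $j$ see the same thing in an aceless deal as when $j$'s card is replaced by the ace. So if $a_j>0$, every information set they reach in such a deal is on path. When computing with these deals, we may take their off-path decisions to be folds.

## 3. EQUILIBRIA OF KP(n)

Until Section 3.4, fix an arbitrary Nash equilibrium. Statements about what players do refer to on-path play.

### 3.1 Two Incentive Constraints

The first constraint says that bluffs must be deterred. The second says that light calls require enough bluffs to catch.

**Lemma 1.** *Suppose $b_j(1)<1$. Given $\pi_j=1$, let $w$ be the probability of $N_j$. For $m<j$, let $w_m$ be the probability that none of $O_1,\dots,O_{j-1}$ occurs except possibly $O_m$. Then*
$$(n+1)D_j(1)\ge 2w-1+\sum_{m<j}a_mw_m .$$

PROOF. Checking card 1 is worth at most $0$, so the same holds for opening it. Opening wins $n$ if the deal is aceless and nobody calls, and otherwise loses at most one. Therefore
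$$0\ge(n+1)(w-D_j(1))-(n-j+1)w-\sum_{m<j}(1-a_m)w_m .$$
The sum $\sum_{m<j}(w_m-w)$ is the probability that exactly one of these $O_m$ occurs, so it is at most $1-w$. Substituting gives the claim. □

**Lemma 2.** *Suppose openings by $j$ receive light calls. Let $l$ be the earliest responder who makes one, and $d$ the lowest card $l$ uses. Put $s_m=1-a_m$ for $m<j$ and $s_m=1$ for $m>j$. Then*
$$\Big(n+1-\sum_{m\text{ responding after }l}s_m\Big)\sum_{c<d}b_j(c)\ \ge\ a_j\Big(n-1-\sum_{m<j,\ m\ne l}B_m\Big).\tag{2}$$
*If equality holds, no light call ever follows a call by $l$.*

PROOF. Earlier responders call only with the ace, so $l$ calls with $d$ only when nobody else has called. A light call after $l$'s must be able to beat $l$, so it uses a card above $d$. Thus $d$ wins only in aceless deals with $\pi_j<d$, and it then wins exactly $n+1$.

Let $S$ be the event that no $O_m$ with $m<j$, $m\ne l$ occurs, and let
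$$\theta=\Pr(S,\ O_j,\ \pi_j<d\mid\pi_l=d)>0.$$
Aceless deals contribute at most $(n+1)\theta$ to the weighted value of the call. An ace at $j$ contributes $-a_j\Pr(S\mid\pi_l=d)$. An ace at a later responder $m$ contributes at most $-s_m\theta$. The total is nonnegative. Now (2) follows from $(n-1)\theta\le\sum_{c<d}b_j(c)$ and a union bound for the complement of $S$.

If equality holds, then given $\pi_l=d$, $\pi_j<d$ and $O_j$, the event $S$ is certain and $l$'s call is certain to win. Suppose some responder makes a light call after $l$'s call. Take the earliest such responder $m$, with card $e>d$. At that information set only $l$ has called, since any other caller would hold the ace. Conditioning further on $\pi_m=e$ makes $l$ lose with positive probability, a contradiction. □

### 3.2 The First Player to Open

Somebody opens with positive probability. Otherwise Lemma 1 gives $D_n(1)>0$, and player $n$ would profit by opening the ace. Let $i$ be the first player with $a_i+B_i>0$.

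**Lemma 3.** *We have $a_i>0$, $B_i=\rho a_i$, and $b_i(n)=0$. Only the closer makes light calls against $i$. The closer's calling probabilities $k(d)$, after everyone else has folded, satisfy $\sum_{d\le n}k(d)=\rho$.*

PROOF. Write $a=a_i$ and $b=b_i$.

*Step 1: if $i$ opens the king, a low card sometimes calls.* Otherwise the opening yields $n$ in aceless deals and $-1$ in all others. If a later player sometimes opens in those aceless deals, checking and then calling is strictly better. If not, checking and then folding is strictly better.

*Step 2: $i$ opens both a low card and the ace.* If $i$ opens no low card, no light call can win, so none is made. Step 1 then gives $b(n)=0$, and hence $a>0$. Upgrading gives $D_i(1)=0$, contradicting Lemma 1.

Let $c_0<n$ be the lowest card that $i$ opens. No card up to $c_0$ ever calls. Opening $c_0$ therefore has weighted value $1-(n+1)D_i(c_0)$, and so
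$$D_i(c_0)\le 1/(n+1).\tag{3}$$
Given $\pi_i=c_0$, the closer holds the king with probability $1/(n-1)$, which exceeds this bound. So the closer sometimes folds the king after everyone else has folded. If $a=0$, calling there would be certain to win. Hence $a>0$.

*Step 3: only the closer makes light calls.* Let $C$ be the event that a responder other than the closer calls. Given that the closer has the king, let $h$ be the probability of $C$. Let $F(c)$ be the probability that $C$ fails given also $\pi_i=c$. The average of $F(c)$ over the low cards is $1-h$. Since the closer sometimes folds the king,
$$\sum_{c<n}\big((n+1)b(c)-a\big)F(c)\le0.\tag{4}$$
By symmetry, $h=\Pr(C\mid\pi_i=n)$. Exchanging the king with $c_0$, which never calls, gives
$$h\le\Pr(C\mid\pi_i=c_0)\le1/(n+1).$$
Swapping gives $F(c)\ge1-\frac{n-1}{n-2}h>0$.

Suppose the earliest light caller is not the closer. Lemma 2 gives $n\sum_{c<d}b(c)\ge(n-1)a$. The left side of (4) is then at least
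$$(n-1)a\Big[\tfrac{n+1}{n}\Big(1-\tfrac{n-1}{n-2}h\Big)-(1-h)\Big]=\tfrac{(n-1)a}{n}\Big[1-\tfrac{2n-1}{n-2}h\Big].$$
So $h\ge\frac{n-2}{2n-1}$. For $n\ge4$ this contradicts $h\le 1/(n+1)$.

For $n=3$, the first responder calls with card 2 with probability $f=2h\in[\frac25,\frac12]$. Thus $d=2$ and $a\le\frac32b(1)$. Since $F(1)=1-f$ and $F(2)=1$, (4) gives $b(2)\le b(1)/16$. For the closer, calling with the king after a call has weighted value proportional to
$$5fb(1)-fa-b(1)-b(2)\ge\big(\tfrac72f-\tfrac{17}{16}\big)b(1)>0.$$
So the king always calls there. The first responder's card 2 then never wins, a contradiction.

*Step 4: the frequencies.* Now $F\equiv1$, so (4) says $\sum_{c<n}b(c)\le\rho a<1$. Also $D_i(1)=D_i(c_0)=\sum_dk(d)/(n-1)$. Lemma 1 and (3) give $\sum_d k(d)=\rho$.

The closer's call with $d$ has weighted value
$$\frac1{n-1}\Big[(n+1)\sum_{c<d}b(c)-\sum_{c>d}b(c)-(n-1)a\Big].\tag{5}$$
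So $k(d)>0$ forces $\sum_{c<d}b(c)=\rho a$ and $b(c)=0$ for $c>d$. If $b(n)>0$, no low card calls, contradicting Step 1. Hence $b(n)=0$ and $B_i=\rho a$. □

Opening the ace thus gains player $i$ exactly $\rho/n$. Checking it and calling any later opening cannot gain more, so
$$\Pr\Big(\bigcup_{m>i}O_m\Big)\le\frac\rho n.\tag{6}$$
For $j>i$, define
$$M=\sum_{i<m<n}B_m,\qquad p=\frac{B_i-b_i(1)}{n-1},\qquad \nu_j=\frac n{n-1}\Pr\Big(\bigcup_{i<m<j}O_m\Big).$$
Note that $p\le a_i/(n+1)$ and, by (6), $\nu_j\le1/(n+1)$.

**Lemma 4.** *Suppose $i<n$. Then $B_n\le\rho(1-M)$, and for every $j>i$,*
$$(n+1)D_j(1)\ge1+a_i-2p-3\nu_j>0.\tag{7}$$
*Moreover $a_n=1$. Every $j>i$ with $a_j>0$ receives light calls and has $B_j>0$.*

PROOF. Let $R$ count the events $O_m$, $m>i$, that occur, and let $T=M+B_n$. Then $\mathbb ER=T/n$. For $m\neq m'$ we have $\Pr(O_m\cap O_{m'})\le B_mB_{m'}/(n(n-1))$. Also $\sum_{m\ne m'}B_mB_{m'}\le T^2-B_n^2\le2MT$. Cauchy–Schwarz and (6) give
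$$\frac{T^2}{n^2}\le\Pr(R>0)\,\mathbb ER^2\le\frac\rho n\cdot\frac Tn\Big(1+\frac{2M}{n-1}\Big).$$
So $T\le\rho+(1-\rho)M$, which is the first claim.

By (6), $B_j\le\rho<1$, so Lemma 1 applies. By (1), $w\ge1-p-\nu_j$ and $w_i\ge1-\nu_j$. This gives (7). Hence an opening by $j$ with the ace has positive gain, which forces $a_n=1$. If $a_j>0$, the resulting light calls are on path. They must be able to win, so $B_j>0$. □

### 3.3 Only the Last Two Players Open

When an early player sometimes opens the ace, a check from that seat makes the ace less likely to be in play. Later bluffs must then be called more often, and this draws another player into opening. We show that (6) leaves no room for it.

**Lemma 5.** *We have $i\ge n-1$.*

PROOF. Suppose $i\le n-2$, and write $a=a_i$ and $\alpha=a_{n-1}$. If $\alpha>0$, Lemma 2 with $j=n-1$ gives $(n+1)B_{n-1}\ge\alpha\big(n\rho-(M-B_{n-1})\big)$. So in all cases
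$$n\rho\,\alpha\le(n+1)M.\tag{8}$$
Let $l$ be the earliest light caller against player $n$. We claim that
$$l>i,\qquad a_l<1,\qquad\text{and }l\text{ gains }\Pr(N_l\cap O_n)\text{ by checking the ace.}\tag{9}$$

*Case $l=n-1$.* Lemmas 2 and 4 give
$$(n-1)(1-M)\ge(n+1)B_n\ge n-1-\rho-(M-B_{n-1}).$$
Thus $(n-2)M+B_{n-1}\le\rho$. This gives $2M\le\rho$, using $M=B_{n-1}$ when $n=3$. By (8), $\alpha\le\frac{n+1}{2n}<1$. Nobody else makes light calls against $n$, so (9) holds.

*Case $l\le n-2$.* If $n=3$, then $l=i$, and the same lemmas give $2(1-M)\ge(3+\alpha)B_3\ge2-M$. Hence $M=0$, $\alpha=0$, and $B_3\ge\frac23$, contradicting $B_3\le\rho$.

If $n\ge4$, they give
$$n\rho(1-M)+\rho\alpha\ \ge\ (n+\alpha)B_n\ \ge\ n\rho+\rho(1-a)-M.$$
By (8), it follows that $(2+\frac1n-n\rho)M\ge\rho(1-a)$. The coefficient of $M$ is negative, so $M=0$, $a=1$, and $\alpha=0$.

For $j=n$, the left side of (2) is now at most $n\rho$ and the right side is at least $n\rho$. So equality holds, $B_n=\rho$, and $l\ne i$. If $l<i$, then by checking the ace player $i$ would gain $\rho/n$ from player $n$'s openings, plus a positive amount from $l$'s light calls. This contradicts $a>0$, so $l>i$.

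Since $M=0$, Lemma 4 gives $a_l=0$, and nobody between $l$ and $n$ opens a plain card. By the equality clause of Lemma 2, no light call follows a call by $l$. This proves (9).

*Opening is strictly better for $l$.* Write $\nu=\nu_l$. The event $N_l\cap O_n$ is disjoint from $\bigcup_{i<m<l}O_m$. By (6) and (9), checking the ace gains at most
$$\frac\rho n-\frac{n-1}n\nu=\frac\rho n\big(1-(n+1)\nu\big).$$

Opening gains at least $\Pr(E)$, where $E$ says that $N_l$ occurs and somebody calls. Start from $\pi_l=1$ and swap. The event $E$ survives unless the chosen seat is a fixed witnessing caller, or is a seat $m<l$ that has drawn "open" for card 1. That draw is independent of $E$. Hence
$$\Pr(E)\ge D_l(1)\cdot\frac1n\Big(n-1-\sum_{m<l}b_m(1)\Big).$$
The events $\pi_m=1$ are disjoint, so $\sum_{i<m<l}b_m(1)\le(n-1)\nu$. Put $q=b_i(1)/(n-1)$, so that $p+q=a/(n+1)$. By (7),
$$\Pr(E)\ge\frac\rho n(1+a-2p-3\nu)(1-q-\nu)\ge\frac\rho n(1+\rho a-5\nu).$$
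The last step uses $1+a-2p-3\nu\le2$.

For $n\ge4$ we have $5\le n+1$, and for $n=3$ we have $\nu=0$. Since $a>0$, opening is strictly better than checking. This contradicts $a_l<1$. □

**Lemma 6.** *Only player $n-1$ makes light calls against player $n$.*

PROOF. For $i=n$ this is Lemma 3. So let $i=n-1$ and $a=a_{n-1}$, and call players $1,\dots,n-2$ *early*. Suppose an early player makes a light call against $n$. Let $d$ be the lowest card any of them uses, and let $l$ be an early player who uses it. By minimality, this call is made only when nobody has called, and any later caller holds a higher card.

Let $C$ be the event that an early player calls. No early player calls with a card below $d$. Exchanging two cards therefore shows that $\Pr(C\mid\pi_n=c)$ has a common value $H>0$ for $c<d$, and is at most $H$ for every $c$. Put
$$U=\sum_{c<d}b_n(c),\qquad V=\sum_{c\ge d}b_n(c).$$
Player $n-1$ cannot gain more than $\rho/n$ by checking the ace, so
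$$U(1+H)+V\le\rho.\tag{10}$$

Given $\pi_l=d$, let $W>0$ be the probability that $n-1$ checks and all responders before $l$ fold. Let $W(c)$ be the same probability given also $\pi_n=c$. Counting aceless deals and aces at $n-1$ and $n$, as in Lemma 2, the call by $l$ requires
$$\frac{n+a}{n-1}\sum_{c<d}b_n(c)W(c)\ge W.$$
For $c<d$, swapping with seat $l$ held fixed can destroy this event only if $n-1$ receives $c$ and opens it. Thus $W\ge W(c)\frac{n-1-\rho a}{n-1}$. It follows that $(n+a)U\ge\rho(n+1-a)$. Together with (10), this gives
$$U\ge\frac{n\rho}{n+1},\qquad V\le\frac\rho{n+1},\qquad H\le\frac{2a-1}{n+1-a}\le\frac an.\tag{11}$$

Suppose next that $n-1$ calls with a plain card $e$ after all early players fold. Given $\pi_{n-1}=e$, let $F$ be the probability that they all fold. By symmetry, $F\ge1-H$. Let $F(c)$ be the same probability given also $\pi_n=c$. The call requires $\sum_{c\ne e}b_n(c)F(c)\ge\rho F$. Swapping gives $F(c)\le F$ for $c<d$, and always $F(c)\le F/(1-H)$. So
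$$U+\frac V{1-H}\ge\rho\ge U(1+H)+V.$$
Hence $V\ge(1-H)U\ge\frac{(n-1)\rho}{n+1}$, contradicting (11).

Therefore $D_n(1)\le H\le a/n$. But (7) gives $D_n(1)\ge(1+\rho a)/(n+1)$, which exceeds $a/n$ because $n\rho>1$. □

### 3.4 Outcomes and Payoffs

We can now state the classification. Let $a\in[0,1]$, and let $x_c,y_c,z_c\ge0$ for each plain card $c$.

**Definition 1.** *The outcome with parameters $(a,x,y,z)$ is generated by the following play.*

- *Players $1,\dots,n-2$ always check.*
- *Player $n-1$ opens the ace with probability $a$ and card $c$ with probability $x_c$.*
- *Player $n$ always opens the ace, and opens card $c$ with probability $y_c$.*
- *The ace always calls.*
- *If $j<n$ opens and everyone before the closer folds, the closer calls with the king with probability $\rho$.*
- *If $n$ opens and everyone before the closer folds, the closer calls with card $c$ with probability $z_c/(1-x_c)$.*
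- *Every other response is a fold.*

Thus $z_c$ is the realization weight of checking and then calling. Write $X=\sum_cx_c$ and $\beta=\max_cx_c$, and let $t$ be the highest card with $y_t>0$.

**Theorem 1.** *For every $n\ge3$, the Nash equilibrium outcomes of KP($n$) are exactly those of Definition 1 whose parameters satisfy:*

1. *$x_n=y_n=0$, $\;X=\rho a$, $\;\sum_cy_c=\rho$, and $x_c=\beta$ whenever $y_c>0$.*
2. *$z_c=0$ for $c\le t$, $\;z_c\le1-x_c$ for all $c$, and $(n+1)\sum_cz_c=(n-1)(1+X)+2\beta$.*
3. *For every low card $c$, $\;(n+1)z_c+(n+2)\sum_{d<c}z_d\le2(\beta-x_c)$.*
4. *For every plain card $d$,*
$$\Big((n+1)\sum_{c<d}y_c-\sum_{c>d}y_c\Big)\Big(1-\frac{X-\beta-x_d}{n-2}\Big)\le n-1-X+x_d+(1-a)(\rho-y_d).$$

*Under these conditions, the profile in Definition 1 is itself an equilibrium.*

For example, $y_1=z_n=\rho$ with all other parameters zero is an equilibrium for every $n$.

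PROOF. *Necessity.* By Lemmas 3–6, only $n-1$ and $n$ open, and only closers make light calls. They do so only when nobody else has called, since an earlier caller holds the ace. We also have $a_n=1$, $x_n=0$, and $X=\rho a$. When $i=n$, we have $a=0$, and $a_n=1$ holds because opening the ace has positive gain.

By (6), or by Lemma 3 when $i=n$, we have $\sum_cy_c\le\rho$. The closer's call against $n$ has weighted value (5), with $y$ in place of $b$ and $1$ in place of $a$. Some light call is made, and every calling card $d$ must have $\sum_{c<d}y_c=\rho$. Hence $\sum_cy_c=\rho$, $y_n=0$, and $z_c=0$ for $c\le t$.

These calls have value at most $0$, so player $n-1$ obtains $0$ by checking a low card. If $a>0$, opening card $n-1$ has weighted value at least $1-k(n)/\rho$. Since this card is sometimes checked, $k(n)\ge\rho$. By Lemma 3, $k(n)=\rho$ and no low card calls. So the outcome has the form in Definition 1.

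When player $n$ holds the low card $c$, let $w=1-\frac{X-x_c}{n-1}$. The weighted value of opening is
$$nw+\frac{\sum_{d<c}z_d-(n+1)\sum_{d>c}z_d}{n-1}-(n-2)w-(1-a).$$
Multiplying by $n-1$ and using $(n-1)a=(n+1)X$ gives
$$\Phi(c)=(n-1)(1+X)+2x_c-(n+1)\sum_dz_d+(n+1)z_c+(n+2)\sum_{d<c}z_d .$$
Checking is worth $0$ and $y_c<1$. So optimality means $\Phi(c)\le0$, with equality when $y_c>0$. In the latter case the last two terms vanish, so $c$ must maximize $x_c$. These requirements are therefore equivalent to the remaining parts of conditions 1–3.

Finally, suppose player $n-2$ is the first to call player $n$, holding the plain card $d$. In an aceless deal the closer then folds, exactly as when the caller has the ace. Up to the factor $n-1$, the aceless deals contribute the left side of condition 4 to the weighted value. Aces at $n$ and $n-1$ contribute the negative of the right side. This call is never made, so condition 4 holds.

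*Sufficiency.* A response is a player's last move, so we check responses first. Only information sets that opponents reach with positive probability matter.

Calling with the ace is optimal. So is folding a plain card after another call, because that caller has the ace. Against player $n-1$, a light call has weighted value at most $X/\rho-a=0$, with equality for the closer's king. Against player $n$, (5) shows that the closer's light calls are worth at most $0$, with equality for cards above $t$. Condition 4 covers player $n-2$. Earlier responders have the same terms and more possible aces behind them.

Now consider opening by a player $j<n$.

- With a low card, opening has weighted value $1-(n+1)\rho/(n-1)=0$, the same as checking.
- With the king, no low card calls, so checking and then calling is at least as good as opening.
- With the ace, opening gains $\rho/n$. Checking gains exactly $\rho/n$ for $j=n-1$, and $\Pr(O_{n-1}\cup O_n)\ge\rho/n$ for $j\le n-2$.

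For player $n$, opening the ace is optimal, and the low cards are covered by $\Phi$. With the king, let $w=1-X/(n-1)$. Opening instead of checking adds at most $w$ in aceless deals and loses at least $(n-2)w$ in the others. So checking is optimal. □

**Theorem 2.** *Let $\kappa=1/(n(n+1)^2)$. The equilibrium payoff vectors of KP($n$) are exactly*
$$u_1=\dots=u_{n-2}=-\kappa(1+\tau),\qquad u_{n-1}=-\kappa,\qquad u_n=\kappa\big(n-1+(n-2)\tau\big),$$
*for $0\le\tau\le\tau_n$, where*
$$\tau_3=\tfrac12,\quad\tau_4=\tfrac47,\quad\tau_5=\tfrac7{12},\quad\tau_6=\tfrac{92}{175},\quad\tau_n=\tfrac{2(n+1)}{(n-1)^2}\ \text{ for } n\ge7.$$

PROOF. For $j<n$, a low card has value $0$. With the king, checking and folding is optimal and has value $1-o_j$, where $o_j=\Pr(\text{somebody opens}\mid\pi_j=n)$. If the ace gains $g_j$, then $u_j=(g_j-o_j)/(n+1)$.

For $j=n-1$ we have $g_j=\rho/n$ and $o_j=\rho/(n-1)$, so $u_j=-\kappa$. For $j\le n-2$, inclusion–exclusion and condition 1 give
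$$g_j=\frac{X+\rho}n-\frac{\rho(X-\beta)}{n(n-1)},\qquad o_j=\frac{X+\rho}{n-1}-\frac{\rho(X-\beta)}{(n-1)(n-2)}.$$
The game is zero-sum, so the payoffs have the stated form with
$$\tau=a-\frac{2(X-\beta)}{n-2}=\frac{n(n-3)}{(n-1)(n-2)}X+\frac2{n-2}\beta\ \ge0.$$

*Upper bounds.* The inequalities $\Phi(n-1)\le0$ and $z_n\le1$ give
$$(n-1)X+2x_{n-1}\le2.\tag{12}$$
For $d>t$, condition 4 simplifies to
$$(n-3)X+(n-1)\beta+x_d\le(n-2)\rho.\tag{13}$$
By (12), $\tau\le a\le2(n+1)/(n-1)^2$. This is the bound for $n\ge7$. Using (13) with $d=n$, and then (12),
$$\tau\le\frac2{n+1}+\frac{n-3}{n-1}X\le\frac2{n+1}+\frac{2(n-3)}{(n-1)^2}.$$
This is the bound for $n=3,5,6$.

For $n=4$ we have $\tau=\frac23X+\beta$ and $X+3\beta\le\frac65$. If $t=3$, then $x_3=\beta$, and (12) gives
$$\tau=\tfrac17(3X+2\beta)+\tfrac5{21}(X+3\beta)\le\tfrac47.$$
If $t<3$, then (13) with $x_3\ge X-2\beta$ gives $2X+\beta\le\frac65$. Hence
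$$\tau=\tfrac4{15}(X+3\beta)+\tfrac15(2X+\beta)\le\tfrac{14}{25}<\tfrac47.$$

*Attainment.* Take $x$ and $t$ from the following table, with all unlisted entries of $x$ zero.

| $n$ | $(x_1,x_2,\dots)$ | $t$ |
|---|---|---|
| 3 | $(1/4)$ | 1 |
| 4 | $(1/7,\ 1/7,\ 8/35)$ | 3 |
| 5 | $(1/4,\ 1/4)$ | 2 |
| 6 | $(12/175,\ 58/175)$ | 2 |
| $\ge7$ | $(2/(n-1))$ | 1 |

Each row has $x_t=\beta$, $X\le\rho$, and $\tau=\tau_n$, and satisfies (12) and (13). Set
$$a=\frac X\rho,\qquad y_t=\rho,\qquad z_{n-1}=\frac{2(\beta-x_{n-1})}{n+1},\qquad z_n=\frac{(n-1)(1+X)+2x_{n-1}}{n+1},$$
with the other entries of $y$ and $z$ zero. Conditions 1–3 hold. Condition 4 is (13) for $d>t$, and its left side is nonpositive for $d\le t$. Scaling $x$ by a factor in $[0,1]$ preserves (12) and (13), and scales $\tau$ by the same factor. □

In KP(4), for example, every equilibrium has $u_3=-\frac1{100}$ and $u_1=u_2\in[-\frac{11}{700},-\frac1{100}]$.

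## 4. REPLICATOR DYNAMICS IN KP(n)

One explanation offered in [9] for the erratic current strategies is that the dynamics had not found an attracting fixed point. We show that no fixed point attracts a set of positive measure.

As in [9], add $3$ to all payoffs. Let $\sigma_I$ be the probability of betting at information set $I$. Let $\Delta_I$ be the counterfactual value of betting minus that of passing. Let $U_I\ge1$ be the acting player's expected payoff from playing to reach $I$ and otherwise following $\sigma$. Dividing the SFRD update [9, Eq. 3] for a choice by the update for its parent gives
$$\sigma_I\ \mapsto\ \sigma_I+\lambda_I\Delta_I,\qquad\lambda_I=\sigma_I(1-\sigma_I)/U_I.\tag{14}$$

We use the center-stable manifold theorem [12, Theorem III.7]. For a fixed point of a smooth local diffeomorphism, it provides a neighborhood and an embedded $C^1$ disc containing every point whose forward orbit stays in that neighborhood. The dimension of the disc is the number of eigenvalues of the Jacobian with modulus at most one. The zero-trace observation below is classical for replicator dynamics [7], and the passage to a null set follows [10].

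**Theorem 3.** *For every $n\ge3$, the fully mixed behavioral profiles from which the realization plans of discrete-time SFRD converge in KP($n$) form a set of Lebesgue measure zero.*

PROOF. *Limits are equilibria.* Suppose the plans converge. At a response, $\Delta_I$ depends only on the opponents' plans, so it converges. By (14), a positive limit forces $\sigma_I\to1$ and a negative limit forces $\sigma_I\to0$. So the counterfactual value of each response tends to that of its better action. The same argument then applies to opening decisions. Hence the limit is a Nash equilibrium.

By Theorem 1, every plain card is checked with positive limiting probability. Responses with plain cards therefore converge, as do all opening probabilities. Calling probabilities with the ace are nondecreasing. So the behavioral profile converges to an equilibrium $\sigma^*$ fixed by (14).

*The Jacobian at $\sigma^*$.* The row of a coordinate with $\sigma_I^*\in\{0,1\}$ contains only its diagonal entry, a ratio of positive payoffs. The block of mixed coordinates is $\mathrm{Id}+L$, where $L_{IJ}=\lambda_I\,\partial_J\Delta_I$.

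An off-path mixed coordinate has a zero row in $L$, because the opponents do not reach it while the pure coordinates stay fixed. Indeed, the only off-path information set that they can reach is a response by player $n-1$ with the ace when $a=1$. There $\Delta_I>0$, so that coordinate is pure.

It remains to study $L$ on the on-path mixed coordinates. There are at most $3n$ of them. They are among $a$, $x_d$, $y_c$, the closer's probability $k$ of calling player $n-1$ with the king, and $r_d=z_d/(1-x_d)$. Treat them as free variables and put $Y=\sum_cy_c$. In units of $1/((n+1)n(n-1))$, the computations in Theorem 1 give
$$\begin{aligned}
\Delta_a&=(n-1)(k-Y), &\qquad \Delta_k&=(n+1)X-(n-1)a,\\
\Delta_{r_d}&=(n+1)Y-(n-1), &\qquad \Delta_{x_d}&=n-1-(n+1)k-r_d\big((n+1)Y-(n-1)\big),
\end{aligned}$$
$$\Delta_{y_c}=(n-1)(1+a)-2(X-x_c)-(n+1)\sum_d(1-x_d)r_d .$$
Condition 3 gives $r_d\le2/(n+1)$ for low $d$. Every partial derivative above has absolute value at most $n+1$, and $\lambda_I\le\frac14$. So the absolute row sums of $L$ are at most $\frac3{4(n-1)}<1$, and the Jacobian is invertible.

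*Instability.* Since $\Delta_I$ does not depend on $\sigma_I$, we have $\operatorname{tr}L=0$. In $\operatorname{tr}L^2=\sum_{I,J}L_{IJ}L_{JI}$, the pairs $(a,k)$, $(a,y_c)$, $(x_d,k)$, and $(r_d,y_c)$ contribute negative terms. At least one is present: $(x_d,k)$ if $a>0$, and $(r_n,y_c)$ if $a=0$.

The only other nonzero terms come from pairs $(x_d,y_c)$ with $r_d>0$. In that case $r_d$ is also mixed. The coordinates $x_d$ and $r_d$ have the same $U_I$, because checking $d$ is optimal. So the terms for $(x_d,y_c)$ and $(r_d,y_c)$ sum to at most a positive multiple of
$$2x_d-(n+1)(1-r_d)<0.$$
Therefore $\operatorname{tr}L^2<0$. The eigenvalues $\mu$ of $L$ sum to zero and are not all zero. Hence the average of $|1+\mu|^2$ exceeds one, and the Jacobian has an eigenvalue of modulus greater than one.

*The null set.* Each possible limit thus has a center-stable disc of measure zero. Countably many of the associated neighborhoods cover all possible limits, so every convergent orbit eventually enters a fixed null set. The map (14) is rational, and its Jacobian determinant is not identically zero. Preimages of null sets are therefore null. Taking the union over the time of entry completes the proof. □

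## 5. CONCLUSION AND FUTURE WORK

We have determined all Nash equilibrium outcomes and payoffs of KP($n$) for every $n\ge3$. The first $n-3$ players only ever check, fold, or call with the ace. The utility transfer found in [13] persists at every table size: across equilibria, player $n-1$'s payoff stays fixed while utility moves from the first $n-2$ players, in equal amounts, to the last.

These results give exact targets for experiments. By compactness, the outcomes of any sequence of $\epsilon$-equilibria with $\epsilon\to0$ approach the set in Theorem 1. They also set the relevant scale. The value $\epsilon\approx0.0093$ reported for KP(4) in [9] is close to the third player's entire equilibrium loss of $0.01$.

Theorem 3 concerns the current strategies only. Whether the average strategies of SFRD converge to an exact equilibrium of KP($n$), and which value of $\tau$ they would select, remains open.
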